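# Entrywise Error Bounds for Modified-CS and $\ell_1$ Minimization from a Near-Linear Number of Fourier Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error in each coefficient of $\ell_1$-penalized least squares, and of modified-CS, for random Fourier measurements in Gaussian noise. Fix an $S$-sparse signal of length $m$ with arbitrary support, phases and magnitudes. With $O(S\log^8 m)$ measurements, the convex program behaves like coordinatewise thresholding of fully sampled data: the interference between coefficients is uniformly negligible compared with the noise in one coefficient. This gives a sup-norm error bound, no false detections at the universal threshold, and confidence discs for individual coefficients. It also proves, for penalized modified-CS, the assumption of Zhan and Vaswani that the reconstruction error is spread out. The group structure of the measurements is essential. We construct a bounded orthonormal system for which the result fails below order $S^{3/2}$ measurements.

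## I. Introduction

Compressive sensing began with the recovery of a sparse signal from random Fourier samples [2]. It is now well understood that $S\,\mathrm{polylog}(m)$ samples give the restricted isometry property, and hence a bound on the $\ell_2$ reconstruction error [5], [6]. Recursive algorithms for signal sequences need more. Modified-CS [3] thresholds each reconstruction and passes the resulting support to the next frame, so its success depends on the largest error in a single coefficient.

Zhan and Vaswani [1] proved that modified-CS is stable over time. Their general theorem bounds the largest error by the $\ell_2$ error. A coefficient is then guaranteed to be detected only if it exceeds the norm of the whole noise vector. To lower this level, they assume that

$$\|x-\hat x\|_\infty\le \frac{\zeta_M}{\sqrt{S_a}}\,\|x-\hat x\|_2 , \tag{1}$$

where $S_a$ bounds the number of support changes per frame [1, Assumption 4.1]. They note that their method gives no bound for an individual coefficient [1, Sec. V-D].

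The same gap exists for ordinary $\ell_1$ minimization. Entrywise bounds based on coherence [7], [8] need order $S^2\log m$ random Fourier rows. Near-linear results are known for Gaussian matrices [10]–[12], and for random supports and signs when all nonzero entries are large [9]. The Gaussian proofs use the randomness that remains in one column when the others are fixed. A partial DFT matrix has none, because one column determines all the others.

Coefficients near the threshold cause the main difficulty, since they make the active set depend on the matrix. Every slowly growing coefficient passes through this range. The question is therefore whether the $\ell_1$ error is spread out for an arbitrary signal and a near-linear number of Fourier samples.

### A. Contributions

We answer this question affirmatively. Let $\sigma$ be the noise level per coefficient. Theorem 3.1 shows that, with $n\ge CS\log^8m$ samples,

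$$\hat x_j=\eta_j(x_j+z_j+u_j),\qquad \max_j|u_j|\le C\sigma\sqrt{S/n}\,\log m .$$

Here $\eta_j$ is the scalar thresholding rule and $z_j$ is exactly Gaussian. No minimum magnitude and no randomness of the signal are assumed. The theorem allows general separable convex penalties and approximately sparse signals.

Theorem 4.1 applies this to signal sequences. It proves (1) and gives a time-invariant detection level of order $\sigma\sqrt{\log m}$, in place of order $\sigma\sqrt n$.

Theorem 5.1 shows that bounded, isotropic, independent rows are not enough. For one such ensemble, a single coefficient has an error of order $S^{3/2}/n$ times the threshold.

### B. Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $A^*$ for the conjugate transpose. For a set $N$, $A_N$ contains the columns in $N$ and $x_N$ the entries in $N$. A vector indexed by a subset is extended by zero when needed. The letters $C,c$ denote positive absolute constants. Throughout, $m\ge2$ and

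$$L\ge\log(100m),\qquad \ell:=10\sigma\sqrt L .$$

The parameter $L$ sets the failure probability.

### C. Problem Definition

Let $G$ be a discrete abelian group, and index the coefficients by a set $\mathcal J\subseteq G$ of size $m$. Draw characters $\omega_1,\dots,\omega_n$ of $G$ independently from the uniform (Haar) distribution. We observe

$$y=Ax+w,\qquad A_{ij}=\omega_i(j)/\sqrt n . \tag{2}$$

The signal $x\in\mathbb C^{\mathcal J}$ is fixed before $A$ is drawn. The real and imaginary parts of the entries of $w$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $A$, with $\sigma>0$.

This model includes the DFT in any dimension, the Walsh–Hadamard transform, and trigonometric polynomials sampled at uniform random points. It also includes matrices of independent signs: take $\mathcal J$ to be the standard basis of $\mathbb Z_2^m$.

Given a support estimate $T$, we solve the penalized form of modified-CS [4],

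$$\min_\beta\ \tfrac12\|y-A\beta\|^2+\lambda\|\beta_{T^c}\|_1 . \tag{3}$$

For $T=\emptyset$ this is the Lasso.

**Remark 1.1 (Why the penalized form).** The program in [1] minimizes $\|\beta_{T^c}\|_1$ subject to $\|y-A\beta\|\le\epsilon$. Suppose that $x_j$ is the only nonzero entry outside $T$, that $|x_j|\ge\epsilon$, and that $\|w\|\le\epsilon/2$. Shrinking $x_j$ by $\epsilon/2$ preserves feasibility, so every minimizer has error at least $\epsilon/2$ at $j$. Slack in the constraint can thus be spent on one coefficient. Fixing $\lambda$ prevents this.

### D. Other Related Work

The vector $u$ above is the remainder term of the debiased Lasso [13], [14]. The usual bound on it is useful when $n\gg S^2\log^2m$. Javanmard and Montanari [11] and Bellec and Zhang [12] obtained near-linear conditions for Gaussian designs.

The closest claim that we know of is by Hoppe et al. [15]. They announce confidence intervals from a near-linear number of Fourier rows, working in the framework of bounded orthonormal systems. Theorem 5.1 shows that the remainder is not negligible for some such systems when $n\ll S^{3/2}$. A near-linear bound therefore cannot follow from boundedness and orthonormality alone. Our proof uses the group law and does not rely on [15].

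Universality results for structured matrices [16] use random signs and describe averages over coordinates. Purpose-built sparse Fourier algorithms attain strong recovery guarantees with near-linear sample size [17], [18], and sample splitting also yields entrywise bounds. These are different estimators. Our subject is the convex program itself.

The proof borrows several tools:

- Lemma A.1 extends the Fourier moment counts of [2], [19] from paths to trees. Tree expansions for independent matrix entries appear in [20].
- The change of variables that gives the density of a Lasso solution is due to Zhou [21].
- Replacing a determinant by several Gaussian integrals is Lüscher's multiboson method [22].
- Making a weakly coupled spin system log-concave with a Gaussian field follows Bauerschmidt and Bodineau [23].
- Truncating an analytic expansion at logarithmic degree is in the spirit of [24].

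### E. Paper Organization

Sec. II gives the algorithm and definitions. Sec. III states the main result, Sec. IV the stability result, and Sec. V the lower bound. Sec. VI concludes. Proofs are in the Appendix.

## II. Penalized Modified-CS and Its Interference Term

### A. The Recursive Algorithm

**Algorithm 1.** Set $\hat N_{-1}=\emptyset$. For each $t\ge0$:

1. *Reconstruction.* Let $\hat x_t$ solve (3) for the data $(A_t,y_t)$, with $T=T_t:=\hat N_{t-1}$.
2. *Support estimation.* Set $\hat N_t=\{j:|(\hat x_t)_j|>\lambda\}$. If this set has more than $S$ elements, keep those with the $S$ largest magnitudes.

### B. Some Definitions

We analyze the more general program

$$\min_\beta\ \tfrac12\|y-A\beta\|^2+\sum_jR_j(\beta_j), \tag{4}$$

where the $R_j:\mathbb C\to(-\infty,\infty]$ are nonrandom, proper, closed and convex. This allows weighted $\ell_1$ penalties and constraints to real or nonnegative values.

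**Definition 2.1.** The scalar rule for coefficient $j$ is the 1-Lipschitz map

$$\eta_j(a)=\arg\min_\beta\ \tfrac12|a-\beta|^2+R_j(\beta).$$

For a candidate solution $\hat x$, set

$$E=A^*A-I,\qquad z=A^*w,\qquad u=E(x-\hat x).$$

We call $u$ the *interference*.

For (3), $\eta_j$ is the identity on $T$ and soft thresholding at $\lambda$ elsewhere. Since

$$\hat x^{\,d}:=\hat x+A^*(y-A\hat x)=x+z+u, \tag{5}$$

a vector $\hat x$ minimizes (4) if and only if

$$\hat x_j=\eta_j(x_j+z_j+u_j)\quad\text{for all }j. \tag{6}$$

If $A$ were unitary, $u$ would vanish. The columns of $A$ have unit norm, so

$$\mathbb P(|z_j|\ge a)=e^{-a^2/(2\sigma^2)}\qquad(a\ge0). \tag{7}$$

## III. Entrywise Error Bound at a Single Time

### A. Main Result

**Theorem 3.1.** There are absolute constants $C_0,C$ with the following property. Consider (4) with data satisfying (2), and let $N$ be a nonrandom set of at most $S$ indices. Suppose that the following hold:

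1. *(signal)* $\|x_{N^c}\|_\infty\le\ell$ and $\|x_{N^c}\|_1\le S\ell$.
2. *(penalty on $N$)* For $j\in N$, $R_j$ has a subgradient of modulus at most $\ell$ at $x_j$.
3. *(penalty off $N$)* For $j\notin N$, $R_j(0)=0$ and $R_j(\beta)\ge\lambda|\beta|$.
4. *(number of measurements)* $n\ge C_0SL^8$.

Put $\tau=C\sigma L\sqrt{S/n}$, which is at most $\sigma L^{-3}$. Outside an event of probability at most $e^{-L}$, whenever

$$\|z\|_\infty+\|x_{N^c}\|_\infty+\tau<\lambda, \tag{8}$$

we have:

1. the minimizer $\hat x$ is unique and vanishes outside $N$;
2. $\|u\|_\infty\le\tau$;
3. $|\hat x_j-\eta_j(x_j+z_j)|\le\tau$ for every $j$.

*Proof:* See Appendices A–C.

**Corollary 3.2.** Consider (3). Suppose that $|T\cup\operatorname{supp}x|\le S$, $n\ge C_0SL^8$ and $\tau<\lambda\le\ell$. Let

$$p_0=e^{-L}+m\,e^{-(\lambda-\tau)^2/(2\sigma^2)} .$$

With probability at least $1-p_0$:

1. $\hat x$ vanishes outside $T\cup\operatorname{supp}x$;
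2. $\|\hat x-x\|_\infty\le2\lambda$;
3. $\hat x_j\ne0$ whenever $|x_j+z_j|>\lambda+\tau$.

Also, for each $j$ and $0<\alpha<1$, the disc with center $\hat x^{\,d}_j$ and radius $\sigma\sqrt{2\log(1/\alpha)}+\tau$ contains $x_j$ with probability at least $1-\alpha-p_0$.

*Proof:* Apply Theorem 3.1 with $N=T\cup\operatorname{supp}x$, and use (5)–(7) and $|\eta_j(a)-a|\le\lambda$. ∎

### B. Discussion

Take $L=\log(100m)$. Then $p_0\to0$ as soon as $\lambda$ exceeds $\sigma\sqrt{2\log m}$ by a fixed factor greater than one. This is the universal threshold for fully sampled data, with the same constant. The bound on $\tau$ has the same order as the remainder bound for Gaussian designs in [11]. The exponent 8 has not been optimized.

The proof has three steps. First, the group law shows that polynomials in the entries of $E$ that are indexed by trees are small. Second, the mean of a weakly coupled spin system is approximated by such polynomials. Third, we show that the law of the solution over the noise is comparable to such a spin system. The last step is what handles coefficients near the threshold: the nonsmooth rule $\eta_j$ enters only through single-site measures, which may be arbitrary.

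## IV. Stability over Time

### A. Stability Result for Penalized Modified-CS

Let $N_t=\operatorname{supp}x_t$, and let $\mathcal B_t=\{j\in N_t:|(x_t)_j|\le3\lambda\}$ be the set of small entries.

**Theorem 4.1.** Consider Algorithm 1 for a nonrandom signal sequence. Let each frame satisfy (2), with independent matrices and noise across frames. Suppose that the following hold:

1. *(support)* $|N_t|\le S$ for $t\ge0$, and $|N_t\setminus N_{t-1}|\le S_a$ for $t\ge1$.
2. *(threshold)* $\lambda=3\sigma\sqrt L$.
3. *(number of measurements)* $n\ge2C_0SL^8$.

Then, for each $t\ge1$, with probability at least $1-8e^{-L}$:

1. $\|x_t-\hat x_t\|_\infty\le6\sigma\sqrt L$;
2. $N_t\setminus\mathcal B_t\subseteq\hat N_t\subseteq N_t$;
3. $\|x_t-\hat x_t\|\le2\sigma(\sqrt S+\sqrt L)+6\sigma\sqrt{(S_a+|\mathcal B_{t-1}|)L}$;
4. if $T_t\ne\emptyset$, then $\|x_t-\hat x_t\|_\infty\le12\sqrt{L/|T_t|}\,\|x_t-\hat x_t\|$.

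*Proof:* See Appendix D.

### B. Discussion

Claim 4 is (1) with $\zeta_M=12\sqrt{S_aL/|T_t|}$. This is bounded by a constant when $S_aL=O(|T_t|)$.

The general theorem of [1] guarantees detection above $15\epsilon$, where $\epsilon\ge\|w_t\|\approx\sigma\sqrt{2n}$. Claim 2 lowers this level to $9\sigma\sqrt L$ and allows any number of small entries. In claim 3, only new and small entries pay the logarithmic factor.

The guarantee in [1] is deterministic, whereas ours holds with high probability at each time. Theorem 4.1 improves accuracy. It does not reduce the number of measurements below that of static recovery.

## V. General Bounded Orthonormal Systems

### A. A Lower Bound

**Theorem 5.1.** Let $S$ be even, $m\ge S$ and $L=\log(100m)$. There is a random vector $a\in\mathbb R^m$, with $\mathbb E\,aa^{\mathsf T}=I$ and $\|a\|_\infty\le\sqrt{3/2}$, that has the following property. Let the rows of $A$ be independent copies of $a^{\mathsf T}/\sqrt n$, where

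$$CSL^3\le n\le S^{3/2}.$$

Solve (3) with $T=\emptyset$ and $\lambda=\ell$. For some nonrandom $S$-sparse $x$, with probability at least $1-C/\sqrt S$,

$$\|u\|_\infty\ge\frac{\lambda S^{3/2}}{8n},\qquad \|\hat x-x\|_\infty\ge\lambda\Big(\frac{S^{3/2}}{8n}-2\Big).$$

*Proof:* See Appendix E.

### B. Discussion

In this example the rows of $A_N$ have two different lengths, and one column is built from that variation. The resulting second-order bias accumulates in one coefficient. A related leverage bias is known in regression with many covariates [27]. Lemma A.1 excludes such accumulation for characters, at every order that the proof uses.

## VI. Conclusions and Future Work

From a near-linear number of random Fourier samples, the Lasso and penalized modified-CS decouple into scalar problems, uniformly over the coefficients. Their errors are therefore spread out, and support estimation works at the noise level of one coefficient.

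Several questions remain open. The proof uses Gaussian noise whose level is within a logarithmic factor of $\lambda$, and it does not cover noise-free data. It does not cover wavelet sparsity, where the group law is lost. We also have not proved the spread assumption of [1] for the least squares step of Add-LS-Del, although (5) removes the bias that this step was designed to remove.

## Appendix

Rescale so that $\sigma=1$. Note that $L>5$. In Appendices A–C we may assume $k:=|N|\ge1$; for empty $N$, Lemma A.2 and Step 4 of Appendix C suffice. Put

$$B=A_N^*A_N-I,\qquad H=I+B,\qquad q=(Ex_{N^c})_N,$$

$$P=\lceil10L\rceil,\qquad \delta=C_1\sqrt{SL/n},\qquad \rho=c_1L^{-3}.$$

We choose $C_1$ large, then $c_1\le1$ small, and finally $C_0$ large enough that

$$\delta\sqrt{P+1}\le\rho/2. \tag{9}$$

### A. Tree Polynomials

We have $E_{jl}=\phi(l-j)$, where

$$\phi(d)=\frac1n\sum_{i=1}^n\big(\omega_i(d)-\mathbf 1_{d=0}\big),\qquad \overline{\phi(d)}=\phi(-d).$$

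Define weights $\gamma_l=1$ on $N$ and $\gamma_l=|x_l|/\ell$ off $N$. Then $\gamma_l\le1$ and $\sum_l\gamma_l\le2S$.

A *tree field of size $p$* is a vector of polynomials in the variables $\phi(d)$, of the form

$$F_{l_0}=\sum_{l_1,\dots,l_p\in\mathcal J}c(l_0,\dots,l_p)\prod_{a=1}^p\gamma_{l_a}\,\phi\big(\varepsilon_a(l_a-l_{\pi(a)})\big),\qquad l_0\in\mathcal J.$$

Here the parents $\pi(a)\in\{0,\dots,a-1\}$, the signs $\varepsilon_a=\pm1$, and the complex coefficients $|c|\le1$ are nonrandom.

**Lemma A.1.** If $F$ is a tree field of size $p\ge1$ and $2pS\le n$, then $|\mathbb EF_j|\le(8pS/n)^{p/2}$.

*Proof:* Write $d_a=\varepsilon_a(l_a-l_{\pi(a)})$ and expand each factor $\phi(d_a)$ over the samples. Partition $\{1,\dots,p\}$ according to which factors use the same sample. The expectation for a block $V$ is

$$\mathbb E\prod_{a\in V}\big(\omega(d_a)-\mathbf 1_{d_a=0}\big)=\mathbf 1\{d_a\ne0\text{ for all }a\in V\}\cdot\mathbf 1\Big\{\sum_{a\in V}d_a=0\Big\}.$$

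This vanishes for singletons.

Let $a$ be the largest element of $V$. The equation for $V$ involves only $l_0,\dots,l_a$, and $l_a$ has coefficient $\pm1$. Hence it determines $l_a$ from the earlier labels. Sum over the labels in the order $l_p,\dots,l_1$. Each block maximum contributes at most 1, and each other label at most $2S$.

A partition with $p-i$ blocks has at most $n^{p-i}$ sample assignments, so it contributes at most $(2S/n)^i$. There are at most $\binom pi p^i$ such partitions. The absence of singletons forces $i\ge p/2$. Therefore

$$|\mathbb EF_j|\le\sum_{i\ge p/2}\binom pi(2pS/n)^i\le2^p(2pS/n)^{p/2}.\qquad∎$$

For a linear combination $F$ of tree fields of size $p$, let $[F]$ be the least value of $\sum|\alpha_i|$ over all representations $F=\sum\alpha_iF_i$ by such fields. Let $\mathcal A$ be the space of formal sums $F=\sum_{p\ge0}F^{(p)}$, with $F^{(p)}$ of size $p$, for which

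$$\|F\|_{\mathcal A}:=\sum_p\rho^p[F^{(p)}]<\infty .$$

Gluing trees at their roots shows that $\mathcal A$ is a Banach algebra under entrywise multiplication. A constant vector $c$ has norm $\|c\|_\infty$. Attaching a new root shows that each of the maps

$$F\mapsto\Big(\sum_l\phi(\pm(l-j))\,\gamma_lF_l\Big)_j$$

has norm at most $\rho$.

From now on we identify $\mathbb C$ with $\mathbb R^2$. Then $B$ is a real symmetric matrix, and the entries of $E$ are $\frac12(\phi(d)+\phi(-d))$ and $\pm\frac1{2\mathrm i}(\phi(d)-\phi(-d))$. Give tuples of elements of $\mathcal A$ the maximum norm. On pairs supported on $N$, both $E$ and $B$ have norm at most $2\rho$. Also $\|q\|_{\mathcal A}\le2\rho\ell$.

Call $F\in\mathcal A$ *typical* if, at the realized values of $\phi$,

$$\|F^{(p)}\|_\infty\le[F^{(p)}]\,(\delta\sqrt p)^p\qquad(1\le p\le P+1).$$

**Lemma A.2.** A fixed $F\in\mathcal A$ is typical with probability at least $1-e^{-18L}$. If it is typical, then

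$$\max_{|\zeta|\le2}\Big\|\sum_{p=0}^P\zeta^pF^{(p)}\Big\|_\infty\le\|F\|_{\mathcal A},\qquad \sum_{p=1}^{P+1}\|F^{(p)}\|_\infty\le\frac\delta\rho\|F\|_{\mathcal A}. \tag{10}$$

*Proof:* If $Y$ is a tree field of size $p$, then $(|Y_j|^{2P})_j$ is a tree field of size $2Pp$. Lemma A.1 and Minkowski's inequality give

$$\big(\mathbb E|F_j^{(p)}|^{2P}\big)^{1/(2P)}\le[F^{(p)}]\big(4\sqrt{PpS/n}\big)^p .$$

Choose $C_1$ so that $\delta\ge4e\sqrt{PS/n}$. By Markov's inequality, each required bound fails with probability at most $e^{-2P}$. There are $m(P+1)\le e^{2L}$ of them. The estimates (10) follow from (9) and $\sqrt p\,2^{1-p}\le1$. ∎

Let $\mathcal G$ be the event that

$$\|B\|\le\delta,\qquad \|Ex_{N^c}\|_\infty\le\delta\ell,\qquad \|Eg\|_\infty\le\delta\|g\|\ \text{ for all }g\text{ supported on }N. \tag{11}$$

The matrix Bernstein inequality [26] gives $\mathbb P(\|B\|>\delta)\le2S\exp(-n\delta^2/(3S))$. The second bound follows from Lemma A.2, since $Ex_{N^c}/\ell$ is a tree field of size one. The third follows from Hoeffding's inequality for the at most $m^2$ values $\phi(d)$, and Cauchy–Schwarz. Thus $\mathbb P(\mathcal G^c)\le e^{-4L}$ for large $C_1$.

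### B. Weakly Coupled Spin Systems

Let $r\le11L$ be even. At each $l\in N$ place a spin $s_l\in[-1,1]^r$, viewed as $r/2$ planar components. Let $\nu_l$ be arbitrary nonrandom probability measures on $[-1,1]^r$. Consider

$$\nu(ds)\propto\exp\big(\tfrac12\langle s,Js\rangle+\langle b,s\rangle\big)\prod_{l\in N}\nu_l(ds_l), \tag{12}$$

where

$$J=\sum_{p\ge1}J_p\otimes B^p,\qquad b=\sum_{p\ge0}b_p\otimes B^pq .$$

The $J_p$ are nonrandom real symmetric matrices of order $r/2$, with absolute row sums at most $8\ell^2$. The $b_p\in\mathbb R^{r/2}$ are nonrandom, with $\|b_p\|_\infty\le2\ell$.

**Proposition B.1.** Outside an event of probability at most $e^{-4L}$, the following holds on $\mathcal G$. Every planar component $\bar s^{\,a}$ of the mean $\bar s=\int s\,d\nu$ satisfies $\|E\bar s^{\,a}\|_\infty\le9\delta$.

*Proof:* Put $\kappa=1/(100r)$, $M=\kappa I+J$ and $D=rk\le e^{2L}/100$. Choose $c_1$ so that $32\ell^2\rho\le\kappa^{3/2}/\ell$. This is possible because $\kappa\ge1/(1100L)$ and $\ell=10\sqrt L$. Defining $M^{1/2}$ by its binomial series, we obtain, in the norms of $\mathcal A$,

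$$\|J\|\le\kappa^{3/2}/\ell,\qquad \|M\|\le\tfrac32\kappa,\qquad \|M^{1/2}-\sqrt\kappa I\|\le\kappa/\ell,\qquad \|b\|\le\kappa. \tag{13}$$

Now replace $\phi$ by $\zeta$ times its realized value, where $|\zeta|\le2$. On $\mathcal G$, the first three bounds also hold in the Euclidean operator norm, and $b$ has Euclidean norm at most $\kappa\sqrt D$.

*Step 1: A log-concave field.* Let $\mu_l(\theta)$ be the mean of the probability measure proportional to $e^{\langle\theta,s\rangle-\kappa\|s\|^2/2}\nu_l(ds)$. Write $\mu$ for the map that applies $\mu_l$ at each site. Its derivative is a covariance matrix bounded by $rI$, so $\mu$ is $r$-Lipschitz on real arguments.

Let $s\sim\nu$, and let $\xi$ be $M^{1/2}s$ plus an independent standard Gaussian vector. Completing the square shows that the spins are independent given $\xi$, and that

$$\bar s=\mathbb E\,\mu(b+M^{1/2}\xi).$$

The density of $\xi$ is proportional to $e^{-U}$, where

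$$\nabla U(\xi)=\xi-M^{1/2}\mu(b+M^{1/2}\xi),\qquad \tfrac12I\preceq\nabla^2U\preceq I .$$

Moreover $\mathbb E\|\xi\|^2\le2D$.

*Step 2: An explicit recursion.* With independent standard Gaussian vectors $g_i$, run

$$\xi_0=0,\qquad \xi_{i+1}=\xi_i-h\nabla U(\xi_i)+\sqrt{2h}\,g_i .$$

For a potential on $\mathbb R^D$ with the above Hessian bounds and $h\le1$, [25, Theorem 1] gives the Wasserstein estimate

$$W_2(\xi_K,\xi)\le(1-h/2)^KW_2(\xi_0,\xi)+4\sqrt{hD}.$$

Take $h=1/(64D^2)$ and $K=\lceil2h^{-1}\log(4D)\rceil$. The right side is then at most $D^{-1/2}$, and $K+2\le e^{5L}$. The map $\xi\mapsto\mu(b+M^{1/2}\xi)$ is $\sqrt r$-Lipschitz, so

$$\|\bar s-\mathbb E_g\,\mu(b+M^{1/2}\xi_K)\|\le1. \tag{14}$$

Define $o_0=0$ and $o_{i+1}=(1-h)o_i+\sqrt{2h}\,g_i$. This sequence is independent of $A$. The vectors $\psi_i=b+M^{1/2}\xi_i-\sqrt\kappa\,o_i$ satisfy

$$\psi_i=b+(M^{1/2}-\sqrt\kappa I)o_i+M\sum_{i'<i}h(1-h)^{i-1-i'}\mu(\sqrt\kappa\,o_{i'}+\psi_{i'}). \tag{15}$$

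Each coordinate of $o_i$ is centered Gaussian with variance at most 2. With probability at least $1-2e^{-18L}$, all coordinates for $i\le K$ are bounded by $\ell$. Fix such a sequence.

*Step 3: The recursion in $\mathcal A$.* For real $\theta$, let $\mathbb E_{l,\theta}$ denote expectation under the measure defining $\mu_l(\theta)$. Then

$$\mu_l(\theta+\psi)=\frac{\mathbb E_{l,\theta}[s\,e^{\langle\psi,s\rangle}]}{\mathbb E_{l,\theta}[e^{\langle\psi,s\rangle}]}.$$

All mixed moments of $s$ have modulus at most 1. Suppose each of the $r$ components of $\psi$ has norm at most $1/(4r)$, either in $\mathbb C$ or in $\mathcal A$. Expanding the exponentials, the denominator is within $e^{1/4}-1$ of 1, and each component of the numerator has norm at most $e^{1/4}$. The quotient is therefore defined and analytic, with components of norm at most 2.

We can now run (15) in $\mathcal A$. The weights in its sum add up to at most 1. By (13) and induction,

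$$\|\psi_i\|_{\mathcal A}\le\kappa+\kappa+3\kappa=\frac1{20r}.$$

The element $Z=\mu(\sqrt\kappa\,o_K+\psi_K)$ satisfies $\|Z\|_{\mathcal A}\le2$. Applying $E$ to each planar component gives $\|EZ\|_{\mathcal A}\le4\rho$.

These formal series do not depend on the realized characters. By Lemma A.2, all components of $\psi_0,\dots,\psi_K$ and $EZ$ are typical, except with probability $r(K+2)e^{-18L}\le e^{-12L}$. Assume this, and assume $\mathcal G$.

*Step 4: Truncation.* Write $\Psi_\zeta(\psi)$ for the right side of (15) with $\phi$ replaced by $\zeta$ times its realized value. Put

$$\tilde\psi_i(\zeta)=\sum_{p\le P}\zeta^p\psi_i^{(p)} .$$

For $|\zeta|\le\rho/(2S)$, evaluation at $\zeta\phi$ is a bounded homomorphism on $\mathcal A$, because $|\phi|\le1$. For these $\zeta$ the full series solves $\psi=\Psi_\zeta(\psi)$. That solution is real for real $\zeta$, so its Taylor coefficients are real. It also follows that the defect

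$$\Psi_\zeta(\tilde\psi(\zeta))-\tilde\psi(\zeta)$$

is $O(\zeta^{P+1})$ at zero.

By (10), all coordinates of $\tilde\psi(\zeta)$ have modulus at most $1/(20r)$ for $|\zeta|\le2$. The defect is therefore holomorphic on this disc. In the norm $\max_i\|\cdot\|$ it is bounded there by $10\kappa\sqrt D\le\sqrt D$. By the Schwarz lemma, its norm at $\zeta=1$ is at most $2^{-P-1}\sqrt D$.

On real sequences, $\Psi_1$ is a contraction with constant $\frac32\kappa r<\frac12$. Its fixed point is the numerical solution of (15). That solution is thus within $2^{-P}\sqrt D$ of $\tilde\psi(1)$.

The function $\zeta\mapsto\mu(\sqrt\kappa\,o_K+\tilde\psi_K(\zeta))$ is bounded by $2\sqrt D$ on the disc. Its Taylor coefficients through degree $P$ are the $Z^{(p)}$. Cauchy's estimates now give

$$\Big\|\mu(b+M^{1/2}\xi_K)-\sum_{p\le P}Z^{(p)}\Big\|\le(r+2)2^{-P}\sqrt D\le1 .$$

By (10) applied to $EZ$, every real coordinate of $E\sum_{p\le P}Z^{(p)}$ is at most $4\delta$ in modulus. With (11), this yields

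$$\|E\mu(b+M^{1/2}\xi_K)\|_\infty\le7\delta \tag{16}$$

for each planar component.

*Step 5: Averaging.* The exceptional events of Steps 2 and 3 have joint probability at most $e^{-8L}$ over $(A,g)$. By Markov's inequality, outside a set of matrices of probability $e^{-4L}$, their conditional probability given $A$ is at most $e^{-4L}$.

On $\mathcal G$, the left side of (16) never exceeds $\delta\sqrt{2m}$. Its expectation over $g$ is therefore at most $8\delta$. By (11), the error in (14) adds at most $\delta$. ∎

### C. Proof of Theorem 3.1

For $l\in N$, define $f_l(v)=\eta_l(x_l+v)-x_l$. This map is 1-Lipschitz and vanishes at every subgradient of $R_l$ at $x_l$. Hence $|f_l(0)|\le\ell$. Let $f$ apply these maps coordinatewise.

Fix a matrix in $\mathcal G$. For $t\in\{0,1/k,\dots,1\}$, the map $v\mapsto v+tBf(v)$ is a bi-Lipschitz bijection of $\mathbb R^{2k}$, with a 2-Lipschitz inverse. Define $v^t$ by

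$$v^t+tBf(v^t)=z_N+q. \tag{17}$$

Given $A$, we have $z_N\sim\mathcal N(0,H)$. We prove by induction over $t$ that

$$\mathbb P\big(\|tEf(v^t)\|_\infty\le24\ell\delta\ \big|\ A\big)\ge1-e^{-3L}. \tag{18}$$

For each $t>0$ we use Proposition B.1 once, for a spin system whose data $\nu_l,J_p,b_p$ are nonrandom. We exclude these $k$ exceptional events in advance. The case $t=0$ is trivial. In Steps 1–3, all probabilities are conditional on $A$.

*Step 1: A bounded region.* Suppose (18) holds at $t'=t-1/k$. By (7), (11) and (17), with probability at least $1/2$,

$$\|v^{t'}\|_\infty\le3\sqrt L+25\ell\delta\le\ell/2 .$$

On this event,

$$\|v^t-v^{t'}\|\le2k^{-1}\delta\|f(v^{t'})\|\le3\delta\ell\le\ell/2 .$$

Thus $\mathcal K=\{v:\max_l|v_l|\le\ell\}$ satisfies $\mathbb P(v^t\in\mathcal K)\ge1/2$.

*Step 2: Comparison with a spin system.* Let $f'$ be the block-diagonal derivative of $f$, with a block set to zero where it is undefined. Put $X=tBf'(v)$. By the change of variables formula for bi-Lipschitz maps, the density of $v^t$ is proportional to

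$$e^{-\frac12\langle a,H^{-1}a\rangle}\det(I+X),\qquad a=v+tBf(v)-q. \tag{19}$$

Let $Q=\lceil L\rceil$ and $\vartheta_i=2\pi i/(2Q+1)$. Factoring the polynomial $1+X^{2Q+1}$ gives

$$\det(I+X)=\det(I+X^{2Q+1})\prod_{i=1}^Q|\det(I+e^{\mathrm i\vartheta_i}X)|^{-2}. \tag{20}$$

Since $\|X\|\le1/2$ and $4^Q\ge100k$, the first factor on the right lies in $[1/2,2]$.

Each remaining factor is a Gaussian integral. For $g^1,g^2\in\mathbb R^{2k}$, set

$$\hat g^1=tf'(v)(g^1\cos\vartheta-g^2\sin\vartheta),\qquad \hat g^2=tf'(v)(g^1\sin\vartheta+g^2\cos\vartheta).$$

A linear change of variables in the complexification of $\mathbb R^{2k}$ gives

$$\iint e^{-\frac12\|g^1+B\hat g^1\|^2-\frac12\|g^2+B\hat g^2\|^2}\,dg^1dg^2=\frac{(2\pi)^{2k}}{|\det(I+e^{\mathrm i\vartheta}X)|^{2}}. \tag{21}$$

Introduce one such pair for each $\vartheta_i$. Let $\nu$ be the probability measure on $(v,g^1,\dots,g^{2Q})$ with density proportional to

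$$\exp\Big(-\tfrac12\langle a,H^{-1}a\rangle-\tfrac12\sum_{i=1}^{2Q}\|g^i+B\hat g^i\|^2\Big), \tag{22}$$

restricted to $|v_l|\le\ell$ and $|g_l^i|\le\ell$ for all $l,i$.

Before this restriction, and given $v$, the $g^i$ are jointly centered Gaussian with covariance at most $2I$. Their restriction therefore retains at least half of the mass. By (19)–(21), the density of the $v$-marginal of $\nu$ relative to the law of $v^t$ is proportional to a function that lies in $[1/4,2]$ on $\mathcal K$ and vanishes elsewhere. By Step 1, this relative density is at most 16.

We next check that $\nu$ has the form (12). Take the spin

$$s_l=\frac1{2\ell}\big(v_l,\ tf_l(v_l),\ g_l^1,\ \hat g_l^1,\ \dots,\ g_l^{2Q},\ \hat g_l^{2Q}\big).$$

It depends only on the variables at site $l$. It lies in $[-1,1]^r$, with $r=4+8Q\le11L$. Let $\nu_l$ be its law when $v_l$ and the $g_l^i$ are independent standard planar Gaussians, each conditioned to have modulus at most $\ell$.

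Expanding (22), the matrix $J$ is block diagonal. It has one block of the first kind below and $2Q$ of the second:

$$-4\ell^2\begin{pmatrix}H^{-1}-I&BH^{-1}\\BH^{-1}&B^2H^{-1}\end{pmatrix},\qquad -4\ell^2\begin{pmatrix}0&B\\B&B^2\end{pmatrix}.$$

The linear term is $b=2\ell\,(H^{-1}q,\ BH^{-1}q,\ 0,\dots,0)$. Since $H^{-1}=\sum_p(-B)^p$, the required bounds on $J_p$ and $b_p$ hold.

Put $F_j(v)=(tEf(v))_j$. Proposition B.1, applied to the second planar component, gives $|\int F_j\,d\nu|\le18\ell\delta$ for all $j\in\mathcal J$.

*Step 3: Concentration.* By (11) and (17), $F_j(v^t)$ is a $3\delta$-Lipschitz function of the standard Gaussian vector $H^{-1/2}z_N$. Apply the Gaussian Poincaré and concentration inequalities to its two real parts:

$$\mathbb E|F_j-\mathbb EF_j|\le5\delta,\qquad \mathbb P\big(|F_j-\mathbb EF_j|>2\ell\delta\big)\le4e^{-5L}.$$

The density bound in Step 2 now gives

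$$|\mathbb EF_j|\le18\ell\delta+16\cdot5\delta\le22\ell\delta .$$

A union bound over $j$ proves (18) and completes the induction.

*Step 4: The minimizer.* Set $\hat x_N=x_N+f(v^1)$ and $\hat x_{N^c}=0$. Its interference is $u=Ex_{N^c}-Ef(v^1)$. Except with total probability $(k+1)e^{-4L}+e^{-3L}\le e^{-L}$,

$$\|u\|_\infty\le25\ell\delta=250\,C_1L\sqrt{S/n}=:\tau .$$

For large $C_0$ we have $\tau\le L^{-3}$.

Equation (17) says that $v^1=z_N+u_N$, so (6) holds on $N$. Off $N$, condition (8) gives $|x_j+z_j+u_j|<\lambda$. The rule $\eta_j$ maps such a point to zero, so (6) holds there too. Hence $\hat x$ is a minimizer.

By the subgradient inequality, the objective at any $\beta$ exceeds its value at $\hat x$ by at least

$$\tfrac12\|A(\beta-\hat x)\|^2+\sum_{j\notin N}\big(\lambda-|x_j+z_j+u_j|\big)|\beta_j| .$$

Since $A_N$ is injective, the minimizer is unique. Claim 3 follows from (6), because $\eta_j$ is 1-Lipschitz. ∎

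### D. Proof of Theorem 4.1

Condition on the frames before $t$, and drop the time index. Then $T$ is fixed, and $N=T\cup N_t$ has at most $2S$ elements. By (7), $\|z\|_\infty<2\sqrt L$ except with probability $e^{-L}$. Since $\tau\le1/5$, condition (8) then holds.

On the event of Theorem 3.1, the error equals $z_j+u_j$ on $T$, where it has modulus less than $\lambda$. It is at most $2\lambda$ on $N_t\setminus T$ and zero elsewhere. This proves claims 1 and 2. In particular, the cap in Algorithm 1 is inactive.

That event includes $\mathcal G$, on which the conditional covariance of $z_T$ lies between $\frac12I$ and $\frac32I$. Standard chi-square bounds give

$$\|z_T\|\le\sqrt3(\sqrt S+\sqrt L),\qquad\text{and}\qquad \|z_T\|\ge\sqrt{|T|/2}\ \text{ if }|T|\ge8L,$$

each with failure probability at most $e^{-L}$.

If $|T|\ge8L$, then $\|x-\hat x\|\ge\|z_T\|-\tau\sqrt{|T|}\ge\sqrt{|T|}/2$, which gives claim 4. For smaller $T$, claim 4 is trivial. The upper bound gives

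$$\|x-\hat x\|\le2(\sqrt S+\sqrt L)+2\lambda\sqrt{|N_t\setminus T|}.$$

All of this fails with probability at most $4e^{-L}$ per frame, including frame zero. Claim 2 at time $t-1$ gives $|N_t\setminus T_t|\le S_a+|\mathcal B_{t-1}|$. Claim 3 follows. ∎

### E. Proof of Theorem 5.1

The condition on $n$ allows us to assume that $S$ is large. Let $k=S-1$, and let $\varepsilon_0,\dots,\varepsilon_{m-1}$ be independent uniform signs. Put $r=(1+\varepsilon_0/2)^{1/2}$ and $\Sigma=\varepsilon_1+\dots+\varepsilon_k$. Define

$$a_0=\frac{\sqrt3\,\varepsilon_0}{2r}\operatorname{sgn}\Sigma,\qquad a_l=r\varepsilon_l\ \ (1\le l\le k),\qquad a_l=\varepsilon_l\ \ (l>k).$$

These variables are orthonormal and bounded by $\sqrt{3/2}$. Let $N=\{0,\dots,k\}$, define $B$ and $H$ as before, and put $\Theta=S^{3/2}/n\ge1$.

*The bias.* The matrix $B$ is the average of $n$ independent copies $Y_i$ of $Y=a_Na_N^{\mathsf T}-I$. Let $\mathbf 1$ be the all-ones vector and $\mathbf e_0$ the coordinate vector at 0. Since $\|a_N\|^2=kr^2+a_0^2$ and $\mathbb E|\Sigma|\ge\sqrt{k/3}$,

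$$(\mathbb EY^2\mathbf 1)_0=k\,\mathbb E[r^3a_0\Sigma]+O(k)=\tfrac{\sqrt3}4k\,\mathbb E|\Sigma|+O(k)\ge S^{3/2}/5 .$$

Thus

$$(B^2\mathbf 1)_0=n^{-2}\sum_{i,i'}\langle Y_i\mathbf e_0,Y_{i'}\mathbf 1\rangle$$

has mean at least $\Theta/5$.

We have $\|Y\mathbf e_0\|^2\le CS$ and $\mathbb E\|Y\mathbf 1\|^2\le CS^2$. Also $\mathbb E\langle Y\mathbf e_0,g\rangle^2\le\frac32\|g\|^2$ for fixed $g$. Hence the diagonal part of the sum has variance at most $CS^3/n^3$. The off-diagonal part has variance at most $CS^2/n^2$, because distinct unordered pairs are uncorrelated. Similarly, $\mathbb E(B\mathbf 1)_0^2\le3S/(2n)$.

By Chebyshev's inequality, except with probability $C/\sqrt S$,

$$(B^2\mathbf 1)_0\ge\Theta/6,\qquad |(B\mathbf 1)_0|\le\Theta/100 .$$

Matrix Bernstein gives $\|B\|\le C\sqrt{SL/n}$, except with probability $e^{-L}$. When the constant in the lower bound on $n$ is large enough, this implies $\|B\|\le1/500$ and

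$$\|B^3H^{-1}\mathbf 1\|\le C\Theta\sqrt{SL^3/n}\le\Theta/100 .$$

Since $H^{-1}-I=-B+B^2-B^3H^{-1}$, we obtain

$$\big((H^{-1}-I)\mathbf 1\big)_0\ge\Theta/7. \tag{23}$$

*The solution on $N$.* Take $x=8\lambda S\,\mathbf 1$ on $N$ and zero elsewhere. Let $x+h$ minimize (3) among vectors supported on $N$. Then $Hh=z_N-\lambda s$, where $s$ is a subgradient of the $\ell_1$ norm.

Except with probability $e^{-L}$, we have $\|z_N\|_\infty\le\lambda$. Then $\|h\|\le4\lambda\sqrt S$, and so $\|s-\mathbf 1\|\le S^{-1/2}$. The interference on $N$ is

$$u_N=(H^{-1}-I)(z_N-\lambda s).$$

Given $A$, the variable $((H^{-1}-I)z_N)_0$ is Gaussian. Its modulus is at most $3\lambda\|B\|$, except with probability $e^{-L}$. Replacing $s$ by $\mathbf 1$ changes $u_0$ by at most $2\lambda\|B\|$. By (23), $|u_0|\ge\lambda\Theta/8$. Since $h_0=z_0-\lambda s_0+u_0$, we also have $|h_0|\ge\lambda(\Theta/8-2)$.

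*The other columns.* The residual $w-A_Nh$ is independent of the columns outside $N$. On the events above, its norm is at most $3\sqrt n$, except with probability $e^{-cn}$. By Hoeffding's inequality, its inner products with all those columns are at most $6\sqrt L<\lambda$ in modulus, except with probability $4me^{-2L}$. Hence $x+h$ is the unique minimizer of the full program. ∎

## References

[1] J. Zhan and N. Vaswani, "Time invariant error bounds for modified-CS based sparse signal sequence recovery," *IEEE Trans. Inf. Theory*, 2015; arXiv:1305.0842.

[2] E. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, 2006.

[3] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, 2010.

[4] W. Lu and N. Vaswani, "Regularized modified BPDN for noisy sparse reconstruction with partial erroneous support and signal value knowledge," *IEEE Trans. Signal Process.*, 2012.

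[5] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," *SODA*, 2016.

[6] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[7] J. Tropp, "Just relax: Convex programming methods for identifying sparse signals in noise," *IEEE Trans. Inf. Theory*, 2006.

[8] K. Lounici, "Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators," *Electron. J. Stat.*, 2008.

[9] E. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, 2009.

[10] M. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, 2009.

[11] A. Javanmard and A. Montanari, "Debiasing the Lasso: Optimal sample size for Gaussian designs," *Ann. Statist.*, 2018.

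[12] P. Bellec and C.-H. Zhang, "De-biasing the Lasso with degrees-of-freedom adjustment," *Bernoulli*, 2022.

[13] C.-H. Zhang and S. Zhang, "Confidence intervals for low dimensional parameters in high dimensional linear models," *J. R. Stat. Soc. B*, 2014.

[14] S. van de Geer, P. Bühlmann, Y. Ritov, and R. Dezeure, "On asymptotically optimal confidence regions and tests for high-dimensional models," *Ann. Statist.*, 2014.

[15] F. Hoppe, F. Krahmer, C. Mayrink Verdun, M. Menzel, and H. Rauhut, "Uncertainty quantification for sparse Fourier recovery," arXiv:2212.14864, 2022.

[16] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, 2024.

[17] V. Nakos, Z. Song, and Z. Wang, "(Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless," *FOCS*, 2019.

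[18] M. Cheraghchi and J. Lyu, "A nonadaptive sparse Fourier transform in every dimension," arXiv:2611.25334, 2026.

[19] H. Rauhut, "Random sampling of sparse trigonometric polynomials," *Appl. Comput. Harmon. Anal.*, 2007.

[20] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, 2015.

[21] Q. Zhou, "Monte Carlo simulation for Lasso-type problems by estimator augmentation," *J. Amer. Statist. Assoc.*, 2014.

[22] M. Lüscher, "A new approach to the problem of dynamical quarks in numerical simulations of lattice QCD," *Nucl. Phys. B*, 1994.

[23] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, 2019.

[24] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[25] A. Dalalyan and A. Karagulyan, "User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient," *Stochastic Process. Appl.*, 2019.

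[26] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[27] M. Cattaneo, M. Jansson, and X. Ma, "Two-step estimation and inference with possibly many included covariates," *Rev. Econ. Stud.*, 2019.
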